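# When excitation is necessary: adaptive model predictive control with kinky inference under slow drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Hölder continuous nonlinear system that is known initially and then drifts by at most $\varepsilon$ per step. For fully actuated systems with additive uncertainty, we prove that convergence and robustness can be incompatible. From any nonzero initial state, every deterministic controller that converges to the origin whenever the drift stops suffers, under some admissible drift, recurrent bursts whose size does not shrink with $\varepsilon$. This holds for every Hölder exponent $\lambda<1$, and for Lipschitz constants of at least $3/2+\sqrt2$, a threshold that is exact in dimension one. We then consider general systems that can be steered across a terminal set by an unknown continuous law. If $\varepsilon$ is small enough, a predictive controller that spends any prescribed positive fraction of its time on excitation satisfies hard constraints forever. Continuity of the steering law cannot be dropped. Finally, for the additive class in dimension $n$, with uncertainty large relative to the drift, the best achievable error has order $\varepsilon^{\lambda^2/(\lambda+n-n\lambda)}$.

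## 1 Introduction

**Motivation** An adaptive model predictive control (MPC) scheme can learn passively, from whatever data the control task produces, or actively, by exciting the system. Zuliani et al. (2023) make a case for the first option. They learn a time-invariant Hölder system by kinky inference, show that the uncertainty at the visited points vanishes, and deduce convergence to the origin without excitation. Their theorem assumes a terminal controller that works for the whole prior uncertainty set. Their proof that the uncertainty vanishes does not use this assumption, and in their simulation it is learning that produces convergence.

A main reason to adapt online, however, is that systems change. A controller that has converged collects data only near the origin, while the rest of its model grows stale. We ask whether this is harmless when the change is slow and, if it is not, what excitation can achieve.

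**Related works** Particular adaptive laws are known to burst when excitation is lacking (Anderson, 1985). For linear systems, under suitable prior assumptions, the defect can be repaired: there are laws that tolerate slow parameter variation without persistent excitation (Kreisselmeier, 1986; Middleton and Goodwin, 1988; Miller and Shahab, 2018). Parametric adaptive MPC is treated by Tanaskovic et al. (2019) for time-varying linear systems and by Köhler (2026) for nonlinear systems. Kinky inference is due to Calliess (2014), and was combined with MPC by Limon et al. (2017).

The closest impossibility result is that of Xie and Guo (2000). They prove that a time-invariant scalar system with Lipschitz uncertainty can be globally stabilized exactly when the Lipschitz constant is below $3/2+\sqrt2$; see Liu (2026) for vector systems. We reuse their escape construction and their centering rule. Their obstruction comes from initial ignorance and defeats every controller. Here the system is initially known, and the obstruction separates controllers that converge from controllers that keep exciting.

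Learning costs in MPC are studied by Soloperto et al. (2023). Safe exploration along connected families of safe decisions appears in Sui et al. (2015) and, for unknown dynamics, in Prajapat et al. (2025). Yang et al. (2026) study the limit of such an expansion. These safe exploration results concern a fixed unknown function. Li et al. (2024) allow time variation in static safe optimization. The device of treating time as one more metric coordinate is used for bandits by Slivkins (2014). We are not aware of earlier results showing that drift forces every controller to excite, or proving recursive feasibility for a drifting nonparametric system with no robust terminal controller.

**Contribution** We assume exact state measurements, a known initial model and deterministic controllers. Drift is measured in the supremum norm.

1. For $x_{t+1}=g_t(x_t)+u_t$, convergence implies bursting if $\lambda<1$ or the Lipschitz constant is at least $3/2+\sqrt2$. In the Lipschitz case the bursts are unbounded. The threshold is exact for $n=1$ (Theorem 1).
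2. For general systems with a continuous steering law and sufficiently slow drift, an MPC scheme with excitation is recursively feasible (Theorem 2). The system may be underactuated and non-affine, and the steering law is unknown.
3. If the steering law is allowed to be discontinuous, there is a scalar Lipschitz class on which every controller fails, however slow the drift (Theorem 3).
4. For the additive class with large $q\varepsilon^{\lambda-1}$, where $q$ is the Hölder constant, we determine the optimal error up to factors depending only on $n$ (Theorem 4).

**Outline** Section 2 defines the systems, the estimator and the controller. Section 3 contains the theorems and their proofs. Section 4 works out two examples, and Section 5 concludes.

**Notation** We write $\|\cdot\|$ for the maximum norm, $\mathbb B_r$ for its closed ball of radius $r$ about the origin in any dimension, and $e_i$ for the $i$-th unit vector. Superscripts on vectors denote coordinates. We set $z=(x,u)$, $(a)_+=\max\{a,0\}$ and $L:=3/2+\sqrt2$.

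## 2 Problem Setup

**System description:** We consider

$$x_{t+1}=f_t(x_t,u_t),\qquad t=0,1,\dots,\tag{1}$$

with measured state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$. Let $\omega(d):=qd^\lambda$.

**Assumption 1** *The constants $q,\varepsilon>0$ and $\lambda\in(0,1]$, and the initial model $f_{-1}$, are known. For all $t,k\ge-1$ and all $z,z'$,*

$$f_t(0)=0,\qquad \|f_t(z)-f_k(z')\|\le\omega(\|z-z'\|)+\varepsilon|t-k|.$$

Thus there is no noise, and the origin remains an equilibrium. A *controller* is any deterministic rule that selects $u_t$ from $x_0,\dots,x_t$ and the known quantities.

Theorems 1 and 4 concern the additive class

$$x_{t+1}=g_t(x_t)+u_t,\qquad u_t\in\mathbb R^n.\tag{2}$$

We call $(g_t)$ *admissible* if it satisfies Assumption 1, as a sequence of functions of $x$, with $g_{-1}=0$. After step $t$, the controller knows $y_t:=x_{t+1}-u_t=g_t(x_t)$. We identify passive learning by its guarantee, so that no algorithm is excluded.

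**Definition 1** *A controller for (2) is convergent from $x_0$ if $x_t\to0$ for every admissible sequence $(g_t)$ that is eventually constant in $t$.*

Convergent controllers exist for all $q$ and $\lambda$. Take $u_0=0$ and $u_t=-y_k$, where $k<t$ minimizes $\|x_t-x_k\|+1/(k+1)$. If the drift stops, the functions $g_t$ are uniformly bounded, and so is the state. For any $\eta>0$, the times $t\ge1/\eta$ at which the minimum exceeds $2\eta$ have states pairwise more than $\eta$ apart, so there are finitely many of them. Hence the minimum tends to zero, and $x_{t+1}=y_t-y_k\to0$.

**Kinky inference:** The first lemma describes the data that an admissible system can produce. It is an instance of the extension theorem of McShane (1934).

**Lemma 1** *A finite or infinite record $(x_t,y_t)_{t\ge0}$ satisfies $y_t=g_t(x_t)$ for some admissible $(g_t)$ if and only if, for all $t$ and $k$,*

$$\|y_t\|\le\min\{\omega(\|x_t\|),\,\varepsilon(t+1)\},\qquad \|y_t-y_k\|\le\omega(\|x_t-x_k\|)+\varepsilon|t-k|.\tag{3}$$

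**Proof** Necessity is immediate. For sufficiency, note that $D((x,t),(x',k)):=\omega(\|x-x'\|)+\varepsilon|t-k|$ is a metric. Assign the value $y_t$ to $(x_t,t)$, and the value $0$ to all points $(0,t)$ and $(x,-1)$. By (3), this assignment $G$ is $1$-Lipschitz for $D$. The componentwise formula $\inf_\zeta[G(\zeta)+D(\cdot,\zeta)]$ extends it with the same constant. ∎

Consequently, to defeat a controller we may choose $y_t$ after seeing $u_t$, subject only to (3). Since the controller is deterministic, one fixed admissible system reproduces the resulting trajectory.

Now let $F_j$, $j\ge-1$, be any maps such that $F_{-1}$ is known and

$$\|F_j(z)-F_i(z')\|\le\Omega(\|z-z'\|)+E|j-i|,\tag{4}$$

where $\Omega$ is continuous, concave and increasing, with $\Omega(0)=0$. Given samples $F_i(z_i)$ for $0\le i<j$, put $r_{ij}(z):=\Omega(\|z-z_i\|)+E(j-i)$ and

$$
\begin{aligned}
\mathbb W_j(z)&:=\big(F_{-1}(z)+\mathbb B_{E(j+1)}\big)\cap\bigcap_{0\le i<j}\big(F_i(z_i)+\mathbb B_{r_{ij}(z)}\big),\\
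h_j(z)&:=\min\Big\{E(j+1),\ \min_{0\le i<j}r_{ij}(z)\Big\}.
\end{aligned}\tag{5}
$$

The box $\mathbb W_j$ is the kinky inference bound, with each sample weakened according to its age. The definitions give

$$F_j(z)\in\mathbb W_j(z),\qquad \operatorname{diam}\mathbb W_j(z)\le2h_j(z),\tag{6a}$$

$$h_j(z')\le h_i(z)+\Omega(\|z-z'\|)+E(j-i)\quad\text{for }i\le j,\tag{6b}$$

$$h_j(z_j)>\eta\ \text{ and }\ 0<j-i\le\eta/(2E)\quad\Longrightarrow\quad\Omega(\|z_j-z_i\|)>\eta/2.\tag{6c}$$

**Model Predictive Control scheme:** We require $x_t\in\mathscr X$ and $u_t\in\mathscr U$ in (1), where $\mathscr X$ is closed and $\mathscr U$ is compact. Fix a horizon $N$ and a terminal set $\mathbb B_r\subseteq\mathscr X$ with $r>0$.

**Assumption 2** *For each $t\ge-1$, there is a continuous map $\kappa_t:\mathbb B_r\times\mathbb B_r\to\mathscr U^N$, with $\kappa_t(0,0)=0$, such that the inputs $\kappa_t(x,v)$ take the frozen system $x^+=f_t(x,u)$ from $x$ to $v$ in $N$ steps. Each intermediate state $x'$ satisfies $x'+\mathbb B_r\subseteq\mathscr X$.*

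The controller does not know these maps. They need no common modulus of continuity, and they may change abruptly with $t$.

We divide time into blocks of $N$ steps and write $\xi_j:=x_{jN}$. For $z=(x,\mathbf u)$, let $F_j(z)\in\mathbb R^{nN}$ be the state sequence that the inputs $\mathbf u$ produce in block $j$ from $x$. Let $\bar F_j$ be the same map for the system frozen at time $jN-1$, and set $F_{-1}:=\bar F_0$. Let $\Omega$ be the $N$-fold iterate of $d\mapsto d+\omega(d)$, and let $E:=\Omega(N\varepsilon)$.

Induction over the horizon shows that $F_j$ has modulus $\Omega$. The error recursion $d_{k+1}\le\omega(d_k)+N\varepsilon$ shows that $F_j$ differs from each of $F_{j-1}$ and $\bar F_j$ by at most $E$. Hence (4) holds.

In block $j$, we call $\mathbf u$ *feasible* if

$$\mathbf u\in\mathscr U^N,\qquad \mathbb W_j(\xi_j,\mathbf u)\subseteq\mathscr X^{N-1}\times\mathbb B_r.\tag{7}$$

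The feasible set is compact, because the corners of $\mathbb W_j$ are continuous.

Let $\mathcal P(d)$ be the largest number of points of $\mathbb B_r\times\mathscr U^N$ with pairwise distances at least $d$. Choose an excitation fraction $\delta\in(0,1]$, and set

$$\gamma:=\frac r{20},\quad p:=\Omega^{-1}(\gamma),\quad P:=\mathcal P(p),\quad \eta:=\frac{\delta p}{96P},\quad Q:=\mathcal P\big(\Omega^{-1}(\eta/2)\big),\quad T:=\Big\lfloor\frac p{8E}\Big\rfloor.\tag{8}$$

The scheme runs in *epochs* of $T$ blocks.

- In the first $\lfloor\delta T\rfloor$ blocks of each epoch, it maximizes $h_j(\xi_j,\mathbf u)$ subject to (7).
- In the other blocks, it selects any feasible $\mathbf u$, for instance by minimizing a tracking cost.

It applies the whole selected sequence $\mathbf u_j$ and stores the sample at $z_j=(\xi_j,\mathbf u_j)$.

## 3 Theoretical analysis

We begin with system (2). Call $b>0$ a *burst level* if $\omega(d)\ge Ld$ for all $d\le2b$. If $\lambda=1$ and $q\ge L$, every $b$ is a burst level. If $\lambda<1$, then $b=\frac12(q/L)^{1/(1-\lambda)}$ is one. Burst levels do not depend on $\varepsilon$.

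The next lemma shows that a long quiet period makes all earlier data useless.

**Lemma 2** *Fix a controller and a burst level $b$. Suppose that an admissible system produces a trajectory with $x_\tau\ne0$, $\varepsilon\tau\ge Lb$ and*

$$2\omega(\|x_k\|)\le\varepsilon(\tau-k)\qquad\text{for all }k<\tau.\tag{9}$$

*Then some admissible system produces the same $x_0,\dots,x_\tau$ and has $\|x_t\|>b$ for some $t\ge\tau$.*

**Proof** Let $k<\tau\le t$. Any $y_t$ with $\|y_t\|\le\omega(\|x_t\|)$ satisfies

$$\|y_t-y_k\|\le\omega(\|x_t\|)+\omega(\|x_k\|)\le\omega(\|x_t-x_k\|)+2\omega(\|x_k\|).$$

By (9), the old samples therefore impose no further restriction in (3).

We now run the construction of Xie and Guo (2000). Choose $i$ with $x_\tau^i\ne0$, and put $a_k:=x^i_{\tau+k}$. Let $I_k$ be the convex hull of $\{0,a_0,\dots,a_k\}$, with $I_{-1}=\{0\}$, and let $d_k:=|I_k|-|I_{k-1}|$. We build a continuous function $\psi$ with $\psi(0)=0$ and slope $L$ or $-L$ on each $I_k\setminus I_{k-1}$. As long as $|a_k|\le b$, we set $y_{\tau+k}=\psi(a_k)e_i$. These values satisfy (3), since $b$ is a burst level and $Lb\le\varepsilon\tau$.

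Suppose that $d_k>0$ and $|I_k|\le(1+\sqrt2)d_k$, as is true for $k=0$. The two slopes give values of $a_{k+1}$ that are $2Ld_k$ apart. One of them is at least $Ld_k$ from the midpoint of $I_k$. With that choice,

$$d_{k+1}\ge Ld_k-\tfrac12|I_k|\ge\tfrac{1+\sqrt2}{\sqrt2}\,d_k,\qquad |I_{k+1}|=|I_k|+d_{k+1}\le(1+\sqrt2)d_{k+1}.$$

Thus $d_k$ grows geometrically until $|a_k|>b$. Lemma 1 supplies the system. ∎

**Theorem 1** *Consider system (2) with any $\varepsilon>0$ and $x_0\ne0$.*

*(i) Suppose that a controller guarantees $\sup_t\|x_t\|\le b$ for all admissible systems, where $b$ is a burst level. Then, on each of its trajectories and at each time $\tau\ge Lb/\varepsilon$ with $x_\tau\ne0$, there is $k<\tau$ with $\omega(\|x_k\|)>\varepsilon(\tau-k)/2$.*

*(ii) Suppose that a controller is convergent from $x_0$. If $\lambda=1$ and $q\ge L$, some admissible system gives $\limsup_t\|x_t\|=\infty$. If $\lambda<1$, some admissible system gives*

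$$\limsup_{t\to\infty}\|x_t\|\ge\tfrac12(q/L)^{1/(1-\lambda)}.$$

*(iii) If $n=1$, $\lambda=1$ and $q<L$, there is a convergent controller, independent of $\varepsilon$, such that $\sup_t|x_t|\le C(|x_0|+\varepsilon)$ and $\limsup_t|x_t|\le C\varepsilon$ for all admissible systems. The constant $C$ depends only on $q$.*

Statement (i) is a persistent excitation condition. It places a state of norm greater than $\omega^{-1}(\varepsilon/2)$ within the last $2\omega(b)/\varepsilon$ steps, even when the system is not actually drifting.

**Proof** We treat the statements in order.

**a) Excitation:** Statement (i) is the contrapositive of Lemma 2.

**b) Bursting:** Take a closed-loop record, possibly empty, that satisfies (3) and ends in a state $x_s\ne0$. We show that, for any burst level $b$, it has a strictly longer extension that satisfies (3) and ends in a state of norm greater than $b$.

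Let $(g_t)$ produce the record, so that $\|g_{s-1}(x)\|\le\varepsilon s$ for all $x$. From time $s$ on, freeze the system at

$$\bar g:=\frac{s\,g_{s-1}+\phi}{s+1},$$

where $\phi$ has modulus $\omega$, vanishes at the origin and is bounded by $\varepsilon$. This continuation is admissible.

We choose $\phi$ along the trajectory so that the state never equals zero. Suppose that $x_t\notin S_t:=\{0,x_s,\dots,x_{t-1}\}$. We require

$$\|\phi(x_t)\|<\varepsilon,\qquad\|\phi(x_t)-\phi(x)\|<\omega(\|x_t-x\|)\quad\text{for all }x\in S_t.$$

In each coordinate, these conditions describe finitely many open intervals. They intersect pairwise, by the earlier strict inequalities and subadditivity of $\omega$. The allowed values therefore form a nonempty open box, and we pick one for which $x_{t+1}\notin S_{t+1}$. McShane's formula, followed by clipping to $\mathbb B_\varepsilon$, extends $\phi$ to $\mathbb R^n$.

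Since the controller is convergent, $x_t\to0$ on this system. Hence the hypotheses of Lemma 2 hold for all large $\tau>s$, which gives the extension.

Now repeat the extension indefinitely, with $b=1,2,\dots$ if $\lambda=1$, and with the largest burst level if $\lambda<1$. The infinite record satisfies (3), so Lemma 1 proves (ii).

**c) Below the threshold:** We restart the centering rule of Xie and Guo (2000) in rounds of at most $K$ steps, with $K$ chosen below. Number the steps of a round from $0$. At step $k$, let $(x',y')$ be the sample whose state is nearest to $x_k$, among $(0,0)$ and the earlier samples of this round. Apply $u_k=v_k-y'$, with $v_k$ chosen as follows.

- If $|x_k-x'|\le|x_0|/12$ or $k=K-1$, take $v_k=0$ and end the round.
- Otherwise, take $v_k$ to be the midpoint of the convex hull $I_k$ of $\{0,x_0,\dots,x_k\}$.

In both cases $|x_{k+1}-v_k|\le q|x_k-x'|+\varepsilon K$. A round that starts at zero stays at zero, so assume $x_0\ne0$.

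Fix $q'$ with $\max\{q,2\}<q'<L$, and let $\sigma:=\min\{q'-q,1/4\}$. Suppose first that $\varepsilon K\le\sigma|x_0|$. Put $d_k:=|I_k|-|I_{k-1}|$ and $D_k:=\max_{i\le k}d_i$, where $d_0=|x_0|$. Gaps between neighbouring samples are at most $D_k$, so $|x_k-x'|\le D_k$. Until the round ends, it follows that

$$d_{k+1}\le\big(q'D_k-\tfrac12|I_k|\big)_+.$$

By induction, $|I_k|\le6D_k$.

Let $\mu_k:=|I_k|/D_k\ge1$. This ratio does not decrease when $D_{k+1}=D_k$. If $D_{k+1}>D_k$, then $\mu_k<2q'-2$, $D_{k+1}\le3D_k$ and

$$\mu_{k+1}\ge1+\frac{\mu_k}{q'-\mu_k/2}\ge\mu_k+c,$$

with $c=c(q')>0$. The last inequality follows from compactness of $[1,2q'-2]$ and

$$\min_{\mu>1}\Big(\frac\mu2+\frac\mu{\mu-1}\Big)=L>q'.$$

Thus $D_k$ increases at most $\lceil3/c\rceil$ times, and $|I_k|\le M|x_0|$ with $M:=6\cdot3^{\lceil3/c\rceil}$.

Take $K:=12M$. By the pigeonhole principle, the round ends with $|x_k-x'|\le|x_0|/12$. The next round therefore starts within $|x_0|/2$ of the origin.

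Without any condition on $x_0$, we have $|x_{k+1}|\le7\max_{i\le k}|x_i|$, so a round amplifies the state by at most $7^K$. Together with the halving above the level $\varepsilon K/\sigma$, this proves both bounds. Once the drift stops, the term $\varepsilon K$ is absent and every round halves the state, so the controller is convergent. ∎

**Remark 1** If an arbitrarily small additive disturbance is allowed, a burst can also be caused by drift that is arbitrarily slow in the Lipschitz norm. Let the state settle near the origin with $g_t=0$. Then ramp $g_t$ slowly to $\psi(x^1)e_1$ while the disturbance cancels $g_t(x_t)$, and finally use the disturbance to make $x^1\ne0$. These observations do not depend on $\psi$, which can therefore be chosen as in Lemma 2.

We turn to the general system (1). A controller needs fresh data around the origin, but it needs an accurate model to reach the places where those data must be collected. Moreover, the inputs that work keep changing. The next proof resolves this by using the previous epoch's steering law to learn the current one.

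**Theorem 2** *Let Assumptions 1 and 2 hold, let $x_0\in\mathbb B_r$, and let $\varepsilon$ be small enough that*

$$\Omega(N\varepsilon)\le\eta/(2Q),$$

*where the right-hand side, defined in (8), does not depend on $\varepsilon$. Then (7) is feasible in every block, and $(x_t,u_t)\in\mathscr X\times\mathscr U$ for all $t$.*

**Proof** We argue by induction on the epochs. Part a) proves feasibility during one epoch, part b) shows that excitation covers the terminal set, and part c) renews the induction hypothesis.

Let $W:=\lceil\eta/E\rceil+Q+1$. From (8) and $E\le\eta/(2Q)$,

$$EW\le3\eta,\qquad 2PW\le\frac{\delta p}{16E}\le\delta T,\qquad ET\le\frac p8,\qquad p\le\gamma.$$

Each epoch therefore begins with $2P$ *windows* of $W$ blocks in which the uncertainty is maximized. Write $H_j:=h_j(z_j)$. In these blocks, every feasible $\mathbf u$ has $h_j(\xi_j,\mathbf u)\le H_j$.

Let $\kappa^e$ be the steering law of the system frozen at time $eTN-1$, and put $\kappa^{-1}:=\kappa^0$. The set

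$$G^e:=\{(x,\kappa^e(x,0)):x\in\mathbb B_r\}$$

is connected and contains the origin. During epoch $e$, the map $F_j$ is within $2ET\le p/4$ of the frozen maps associated with $\kappa^{e-1}$ and $\kappa^e$. By (6a) and Assumption 2, for either of these laws $\kappa$, the input $\mathbf u=\kappa(x',v)$ is feasible whenever

$$\|v\|+\frac p4+\Omega(\|\xi_j-x'\|)+2h_j(\xi_j,\mathbf u)\le r.\tag{10}$$

The induction hypothesis is

$$\xi_{eT}\in\mathbb B_r,\qquad h_{eT}\le5\gamma\ \text{ on }G^{e-1}.\tag{11}$$

It holds for $e=0$, since $h_0\equiv E$.

**a) Feasibility:** By (6b) and (11), $h_j\le6\gamma$ on $G^{e-1}$ throughout epoch $e$. If $\xi_j\in\mathbb B_r$, then (10) shows that $\kappa^{e-1}(\xi_j,0)$ is feasible. By (6a), any feasible input respects the constraints and gives $\xi_{j+1}\in\mathbb B_r$. Hence the scheme is feasible throughout the epoch.

**b) Coverage:** We claim that, in each window, every point of $\mathbb B_r$ is within $p$ of some state $\xi_i$ of that window.

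By (6c) and the definition of $Q$, one of the last $Q+1$ blocks of the window has $H_j\le\eta$. Fix this $j$, and let $V:=\mathbb B_{r-p/4-3\eta}$. Consider the set of $v\in V$ for which $\kappa^{e-1}(\xi_j,v)$ is feasible. It is closed and contains $0$. It is also open in $V$: at a feasible input the uncertainty is at most $\eta$, so for nearby $v$ it is at most $3\eta/2$, and (10) applies. The set is therefore all of $V$, and

$$h_j\big(\xi_j,\kappa^{e-1}(\xi_j,v)\big)\le\eta\qquad\text{for all }v\in V.$$

Since $E(j+1)>\eta$, the minimum in (5) is attained by a sample $i$ with $j-i\le\eta/E$. Blocks $i$ and $i+1$ both lie in the window. By (4), $\|\xi_{i+1}-v\|\le\eta+p/4$. Every point of $\mathbb B_r$ is thus within $p/2+4\eta\le p$ of such a state.

**c) Renewal:** Call a window *calm* if $H_j\le2\gamma$ in all its blocks. By (6c) and $ET\le\gamma$, at most $P$ blocks of the epoch have $H_j>2\gamma$. Hence at least $P$ windows are calm.

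Take a maximal subset of $G^e$ that contains the origin and has pairwise distances at least $p$. Call its points *nodes*; there are at most $P$ of them. Join two nodes if their distance is at most $2p$. This graph is connected, since the open balls of radius $p$ about the nodes cover the connected set $G^e$. Mark a node once $h_j\le3\gamma$ there in some block of the epoch.

Suppose that a calm window starts with some node unmarked. Let $z'=(x',\mathbf u')$ be the origin if the origin is unmarked, and otherwise an unmarked neighbour of a marked node. In either case, $z'$ is within $2p$ of a point whose uncertainty has been at most $5\gamma$ during this epoch. For the origin this follows from (11).

By part b), the window contains a block $j$ with $\|\xi_j-x'\|\le p$. Then (6b) gives

$$h_j(\xi_j,\mathbf u')\le5\gamma+\Omega(3p)+ET\le9\gamma.$$

Since $\mathbf u'=\kappa^e(x',0)$ and $p/4+\gamma+18\gamma\le r$, the input $\mathbf u'$ is feasible by (10). The window is calm, so $h_j(\xi_j,\mathbf u')\le2\gamma$, and consequently $h_j(z')\le3\gamma$.

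Each calm window thus marks a new node until all are marked. One more use of (6b) gives $h_{(e+1)T}\le3\gamma+\Omega(p)+ET\le5\gamma$ on $G^e$. This is (11) for epoch $e+1$. ∎

**Corollary 1** *Let Assumption 1 hold with $\lambda=1$. Suppose that every frozen system has a continuous $N$-step steering law on $\mathbb B_{r_0}\times\mathbb B_{r_0}$ with $\|\kappa_t(x,v)\|\le c\max\{\|x\|,\|v\|\}$. There is $C=C(n,m,N,q,c,\delta)$ such that, whenever $C\max\{\|x_0\|,\varepsilon\}\le r_0$, the scheme with suitable $r$ and $\mathscr U$ guarantees*

$$\sup_t\|x_t\|\le C\max\{\|x_0\|,\varepsilon\}.$$

**Proof** Take $\mathscr X=\mathbb R^n$ and $\mathscr U=\mathbb B_{cr}$. Since $\Omega$ is linear, $P$ and $Q$ do not depend on $r$, and the condition of Theorem 2 reads $r\ge C_1\varepsilon$. Choose $r=\max\{\|x_0\|,C_1\varepsilon\}$. Since $F_j(0)=0$, all states have norm at most $\Omega(\max\{1,c\}r)$. ∎

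The corollary applies to (2) for $\lambda=1$, with $\kappa_t(x,v)=v-g_t(x)$ and any $r_0$. For $q\ge L$ and $0<\|x_0\|\le\varepsilon$, excitation thus achieves an error of order $\varepsilon$, whereas every convergent controller has an infinite worst-case error.

Parts b) and c) used continuity of the steering law. Without it, controllability of every frozen system does not suffice for any controller.

**Theorem 3** *Let $n=m=1$, $\lambda=1$ and $q=145$. There is an initial model $f_{-1}$ with the following property. For every $\varepsilon>0$, every $x_0\ne0$, all compact $\mathscr X,\mathscr U$ and every controller, the constraints are violated on some system that satisfies Assumption 1 and for which, for all $t,x,v$, the equation $f_t(x,u)=v$ has a solution with $|u|\le16\max\{|x|,|v|\}$.*

For $\mathscr X=\mathbb B_r$, $\mathscr U=\mathbb B_{16r}$ and $N=1$, these systems satisfy all of Assumption 2 except continuity.

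**Proof** We define a family of systems, defeat the controller with an uncontrollable member, and then restore controllability one scale at a time.

**a) The family:** For $i\in\mathbb Z$ and $a\in\{1,2,3\}$, call $J_{i,a}:=(a4^i,(a+1)4^i)$ a *well* of scale $i$. Consider

$$f(z)=16\|z\|-128\sum_{i,a}\theta_{i,a}\operatorname{dist}(u,\mathbb R\setminus J_{i,a})+\sigma\min\{\varepsilon/2,\|z\|\},$$

with $\theta_{i,a},\sigma\in[0,1]$. These maps are $145$-Lipschitz and vanish at the origin. A well is *open* if $\theta_{i,a}=1$ and *shut* if $\theta_{i,a}=0$. An open well lowers $f$ by $64\cdot4^i$ at its centre.

For $|x|\le4^i$, we have $f\ge4^i$ at the ends of an open well of scale $i$, and $f\le(17\cdot3.5-64)4^i<-4^i$ at its centre. If every scale has an open well, the intermediate value theorem gives the required solutions: take the least $i$ with $4^i\ge\max\{|x|,|v|\}$, or $u=0$ if $x=v=0$. In $f_{-1}$, the wells $J_{i,1}$ are open, the others are shut, and $\sigma=0$.

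Choose $I$ with $\mathscr U\subseteq\mathbb B_{4^{I+1}}$. Scales above $I$ are out of reach and stay unchanged. Choose $i_0\le I$ with $64\cdot4^{i_0}\le\varepsilon/2$, and an integer $S\ge128\cdot4^I/\varepsilon$. Since the wells are disjoint, Assumption 1 permits all of the following in one step:

- any change of $\sigma$;
- any change of the wells of scale below $i_0$;
- a change of at most $1/S$ in each $\theta_{i,a}$ with $i_0\le i\le I$.

**b) A reference system:** Keep all wells of scale below $i_0$ shut. Run stages $i=I,I-1,\dots,i_0$ in this order, each of $2S$ steps. In stage $i$, wait for $S$ steps and then shut $J_{i,1}$ linearly over $S$ steps. At each step choose $\sigma\in\{0,1\}$ so that the next state is nonzero. After the last stage, every $u_t\in\mathscr U$ gives $x_{t+1}\ge16|x_t|$. The constraints are therefore eventually violated.

**c) Restoring controllability:** We modify scales $i=i_0,\dots,I$ in increasing order, preserving a violation. When we reach scale $i$, scales $i,\dots,I$ still follow the reference system. In particular, $J_{i,2}$ and $J_{i,3}$ are always shut. Examine the current trajectory from the start of stage $i$ until its first violation.

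If no input enters either well, open $J_{i,2}$ during the first half of stage $i$ and leave it open. The trajectory up to the violation is unchanged.

Otherwise, let $t$ be the first time an input enters one of them. Open the *other* well during the first half of stage $i$ and leave it open. The trajectory is unchanged up to $x_{t+1}$, and $x_{t+1}\ge16\cdot4^i$. All wells of scales $i+1,\dots,I$ are shut from the start of stage $i$ onwards. Hence, for $u\in\mathscr U$ and $|x|\ge16\cdot4^i$,

$$f(x,u)\ge16|x|-64\cdot4^i\ge12|x|,$$

and a violation again occurs.

In both cases scale $i$ now has an open well at all times. Finally, at each time $t$ and each scale below $i_0$, open a well that does not contain $u_t$. This leaves the trajectory unchanged and gives every scale an open well. ∎

We now find the optimal error for system (2). Define

$$\ell:=\big(q\varepsilon^{\lambda-1}\big)^{1/(\lambda+n-n\lambda)},\qquad s:=\varepsilon\ell^n,\qquad \rho:=\omega(s)=\ell^\lambda s.\tag{12}$$

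Then $\omega^{-1}(\alpha s)=\alpha^{1/\lambda}s/\ell$ for $\alpha>0$. Learning $g_t$ to accuracy $s$ on a ball of radius $s$ takes about $\ell^n$ samples, and in that time the system drifts by $s$. So $s$ is the accuracy with which a controller can place its samples. It cannot rule out unsampled gaps of width about $s$, and such gaps can hide errors of size $\omega(s)$.

**Theorem 4** *Consider system (2), and suppose that $\ell^\lambda\ge A:=20\cdot17^n$.*

*(i) If $\|x_0\|\le\rho$, some controller guarantees $\sup_t\|x_t\|\le4A\rho$ for all admissible systems.*

*(ii) For every controller and every $x_0\ne0$, some admissible system gives $\limsup_t\|x_t\|\ge4^{-n-3}\rho$.*

*Here $\rho=\big(q^{\,n+\lambda}\varepsilon^{\lambda^2}\big)^{1/(\lambda+n-n\lambda)}$, which equals $q^{n+1}\varepsilon$ when $\lambda=1$.*

**Proof** Parts a) and b) prove (i). Parts c) and d) prove (ii).

**a) The controller:** Put $\sigma:=As$, $r:=4\omega(\sigma)$, $R:=r/\sigma$ and $\Lambda:=(17\ell)^n$. Then $\rho\le r\le4A\rho$ and $4\le R\le4\ell$. Fix a cyclic list of $\lceil R\rceil^n\le\Lambda$ points of $\mathbb B_{r-\sigma}$ whose $\sigma$-balls cover $\mathbb B_r$.

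Apply (5) to $g_t$, with $\Omega=\omega$ and $E=\varepsilon$. Let $\hat g_t(x)$ be the centre of $\mathbb W_t(x)$, and let $H_t:=h_t(x_t)$. Use $u_t=v_t-\hat g_t(x_t)$, so that $\|x_{t+1}-v_t\|\le H_t$. If $H_t\le\sigma$, the step is a *probe*, and $v_t$ is the next point of the list. Otherwise $v_t=0$.

We prove $\|x_t\|\le r$ and $H_t\le r$ by induction. The bound $H_t\le r$ gives $\|x_{t+1}\|\le r$. Let $W:=\lfloor r/(2\varepsilon)\rfloor$. For $t<W$, we have $H_t\le\varepsilon W\le r$. For $t\ge W$, it suffices to find $\Lambda$ probes among the steps $t-W,\dots,t-2$. Indeed, one of their successor states is then within $2\sigma$ of $x_t$, so $H_t\le\omega(2\sigma)+\varepsilon W\le r$.

**b) Counting probes:** Call a step $k$ in this range that is not a probe *contracting* if $H_k\le\|x_k\|/2$. Each remaining step that is not a probe has a *level* $j\ge0$, defined by $2^j\sigma<H_k\le2^{j+1}\sigma$. By the induction hypothesis, $2^j<R$.

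Steps of level $j$ have states in $\mathbb B_{2^{j+2}\sigma}$. By (6c), two such steps at most $2^{j-1}\sigma/\varepsilon$ apart in time have states separated by more than

$$\omega^{-1}(2^{j-1}\sigma)\ge2^{j-1}\sigma/\ell.$$

A time interval of that length thus contains at most $(16\ell+1)^n\le\Lambda$ of them. The whole range contains at most $\Lambda(1+2^{-j}R)\le2^{1-j}\Lambda R$.

A contracting step starts at norm greater than $2\sigma$ and at least halves the norm. Hence at most $j$ consecutive contracting steps follow a step of level $j$. At most $\log_2R\le R-1$ follow a probe or begin the range. If $\Pi$ is the number of probes, then

$$W-1\le R(\Pi+1)+\sum_{j\ge0}(j+1)2^{1-j}\Lambda R=R(\Pi+1)+8\Lambda R.$$

On the other hand, $W-1\ge R\sigma/(2\varepsilon)-2=10\Lambda R-2$. Thus $\Pi\ge2\Lambda-2\ge\Lambda$, proving (i).

**c) Denying accurate steering:** Now put $a:=4^{-n-2}$ and $\sigma:=as$. Let

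$$\sigma_0:=\min\{\varepsilon,\sigma,\omega(\|x_0\|)/2\},\qquad\sigma_t:=\min\{\sigma,(t+1)\sigma_0\}.$$

Call $x_t$ *fresh* if it is at distance at least $\omega^{-1}(2\sigma_t)$ from the origin and from every $x_k$ with $0<t-k<2\sigma_t/\varepsilon$. The state $x_0$ is fresh. If all states are fresh, any values $y_t\in\mathbb B_{\sigma_t}$ satisfy (3).

As $y_t$ varies, $x_{t+1}$ ranges over a cube of side $2\sigma_t$. By (12), $\omega^{-1}(2\sigma_{t+1})\le4\sigma_t/\ell$. Since $\ell^{-n}\le a$, the points that are not fresh occupy at most a fraction

$$(1+2a\ell^n)(4/\ell)^n\le3\cdot4^na<\tfrac14$$

of any such cube. We can therefore keep all states fresh.

**d) Hiding a large error:** Define

$$\mathcal S:=\{x:\operatorname{dist}(x^1,2\sigma\mathbb Z)\le\sigma/4\},\qquad\mathcal S':=\mathcal S+\sigma e_1.$$

These sets are $\sigma/2$ apart, and each fills a quarter of every cube of side $2\sigma$. From some time $t_1$ on, we can thus make each state fresh and place it in whichever set we choose.

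Let $B:=\omega(\sigma/2)$, and take an integer $K\ge2B/\varepsilon$. By (12), $B\ge a\rho/2$ and $3\sigma\le a\rho/4$. Place $x_t$ in $\mathcal S'$ at the *special* times $t_1+K,t_1+2K,\dots$, and in $\mathcal S$ at all other times $t\ge t_1$. At a special time, choose $y_t$ in the shifted cube $\pm(B-2\sigma)e_1+\mathbb B_\sigma$, with the sign of $u_t^1$. The next state can still be made fresh and placed as required.

It remains to check (3) at a special time $t$. We have $\|y_t\|\le B$, while $\omega(\|x_t\|)\ge B$ and $\varepsilon t\ge B$. If $k$ is not special, then $\|y_t-y_k\|\le B$, and either $x_k\in\mathcal S$ or $|t-k|\ge K$. If $k\ne t$ is special, then $\|y_t-y_k\|\le2B\le\varepsilon|t-k|$.

Lemma 1 therefore applies. At every special time, $\|x_{t+1}\|\ge B-3\sigma\ge a\rho/4$, which proves (ii). ∎

## 4 Examples

Consider first the scalar system $x_{t+1}=g_t(x_t)+u_t$ with $0<|x_0|\le\varepsilon$. The table gives the best worst-case value of $\limsup_t|x_t|$, as determined or bounded by Theorems 1 and 4 and Corollary 1.

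| Uncertainty | Convergent controllers | All controllers |
|---|---|---|
| $\lambda=1$, $q<3/2+\sqrt2$ | $O(\varepsilon)$ | $O(\varepsilon)$ |
| $\lambda=1$, $q\ge3/2+\sqrt2$ | $\infty$ | $O(\varepsilon)$; $\Theta(q^2\varepsilon)$ for large $q$ |
| $\lambda<1$, $\varepsilon\to0$ | at least $\frac12(q/L)^{1/(1-\lambda)}$ | $\Theta(q^{1+\lambda}\varepsilon^{\lambda^2})$ |

For an underactuated example, take

$$\zeta_{t+1}=\varphi_t(x_t,u_t),\qquad x_t=(\zeta_{t-n+1},\dots,\zeta_t),$$

with scalar $\zeta_t$ and $u_t$. Suppose that $\varphi_t$ satisfies Assumption 1 with $\lambda=1$, and that $|\varphi_t(x,u)-\varphi_t(x,u')|\ge\beta|u-u'|$ for some $\beta>0$. The equation $\varphi_t(x,u)=v$ has a unique solution. It is continuous in $(x,v)$ and satisfies $|u|\le(|v|+q\|x\|)/\beta$. Assigning the $n$ coordinates of the target in turn gives a steering law with $N=n$, so Corollary 1 applies.

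The system simulated by Zuliani et al. (2023) has this form in the coordinates $(x^1,x^1+0.4x^2)$, with $\beta=0.16$, once the arguments of its nonlinearity are saturated outside a box. From an initial state of order $\varepsilon$, the scheme keeps it within $O(\varepsilon)$ of the origin under every drift of $\varphi_t$ that preserves these bounds.

## 5 Conclusion

For additive Hölder uncertainty, and for additive Lipschitz uncertainty with constant at least $3/2+\sqrt2$, no deterministic controller can both converge when the drift stops and tolerate slow drift. Excitation removes the bursts, and we determined its optimal accuracy for this class when the uncertainty is large relative to the drift. For general systems, MPC with occasional excitation preserves hard constraints under sufficiently slow drift if the frozen systems have continuous steering laws, and that hypothesis cannot be dropped.

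The exact threshold for $n\ge2$, the optimal exponent for underactuated systems, and probabilistic guarantees for randomized controllers remain open. The constants in Theorem 2 are conservative, and its optimization problem is nonconvex.
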